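\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{lem}{Lemma}
\newtheorem{result}{Result}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf The minimax and Bayesian cost of learning the group size in two-stage group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best group size for Dorfman's procedure depends on the prevalence $p$, which a laboratory learns as it tests. We ask how many tests are lost in screening $N$ people, relative to knowing $p$, when later group sizes may depend on earlier results. We show that the minimax loss is asymptotic to $C\sqrt N$, where $C$ is the value of a decision problem for a Poisson process and $0.56<C\le0.65$. A fixed upper bound on $p$, however small, leaves $C$ unchanged, whereas any positive lower bound reduces it to an explicit constant. The Bayes loss is about $0.279\log N$ under the uniform prior and is asymptotic to $(\log N)^2/(8\pi)$ under the Jeffreys prior, which lies exactly at the threshold between logarithmic and polynomial loss. A simple rule, which adds $1/8$ to the number of positives found so far, has worst-case loss asymptotic to $\sqrt{N/2}$. This is half that of the corresponding Jeffreys rule.
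\end{abstract}

\section{Introduction}
This note determines how much ignorance of the prevalence costs a laboratory that is free to revise its group size. In the two-stage procedure of \cite{D}, the specimens of $k$ people are pooled and tested, and the members of a positive pool are retested one by one. Suppose that tests are free of error and that people are affected independently with probability $p=1-q$. The expected number of tests per person is then
\[
E(1,p)=1,\qquad E(k,p)=1-q^k+1/k\quad(k\ge2).
\]

For known $p$ the optimal size $k^*(p)$ was found by \cite{S}. We use the form given by \citet[Proposition 1]{MA}. Let $p_2=1-3^{-1/3}$, and for $l\ge3$ let $p_l$ be the smaller root in $(0,1)$ of $pq^l=1/\{l(l+1)\}$. These \emph{breakpoints} decrease to $0$. We may take $k^*(p)=1$ for $p\ge p_2$ and $k^*(p)=l$ for $p_l\le p<p_{l-1}$. Moreover,
\begin{equation}\label{eq:sam}
p^{-1/2}\le k^*(p)\le p^{-1/2}+2\qquad(0<p<p_2).
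\end{equation}

For unknown $p$, \cite{MA} measured a size by its excess over the optimal cost. They showed that the minimax size is $8$, with a loss of $0.1386$ tests per person. They also obtained the Bayesian sizes under the uniform and Jeffreys priors, and found that an upper bound on $p$ helps a great deal. Later work gave an exact algorithm for the minimax size \citep{ABB}, added uncertainty about dilution \citep{LAC}, and treated other procedures \citep{MA2,CS}. In these papers the design is fixed before testing starts, so the total loss is proportional to the population size.

Every completed group, however, reveals the status of all its members. Bayesian procedures that use such information were proposed by \cite{SG} for nested testing and by \cite{ST} for two-stage testing. As far as we know, the least loss that can be achieved by revising Dorfman's group size has not been determined, in either the minimax or the Bayesian sense. We find both to first order. Sections \ref{sec:M}--\ref{sec:R} state the results, and the appendices contain the proofs.

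\section{Loss Function}
Let $X_1,\dots,X_N$ be the independent Bernoulli$(p)$ statuses, and put $S_n=X_1+\dots+X_n$. A \emph{sequential procedure} $\delta$ applies Dorfman's method to consecutive groups until all $N$ people are classified. The size of each group may depend on the earlier results and on independent randomization.

Write $E^*(p)=\inf_kE(k,p)$, so that $E^*(0)=0$. The loss function of \cite{MA} is $L(k,p)=E(k,p)-E^*(p)$. Its cumulative version, in the spirit of \cite{R}, is
\[
R_N(\delta,p)=\EE_p(\text{number of tests})-NE^*(p).
\]
Let $K_n$ be the size of the group containing person $n+1$. It is a function of $X_1,\dots,X_n$ and the randomization. Given the past, a group of size $k$ needs $kE(k,p)$ tests on average. Sharing this cost among its members gives
\begin{equation}\label{eq:R}
R_N(\delta,p)=\sum_{n=0}^{N-1}\EE_pL(K_n,p).
\end{equation}
For $r\le k$ we have $rE(r,p)\le 1+rE(k,p)$, so a short final group costs at most one extra test. In particular, $NE^*(p)$ is within one test of the best that can be done with $p$ known.

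The following procedures are used throughout. For $\alpha,\beta>0$ put
\[
v_n=\frac{S_n+\alpha}{n+\alpha+\beta}.
\]
Consider a group that starts after $n$ people have been classified, where $j^3\le n<(j+1)^3$. The \emph{plug-in rule} $\delta_{\alpha,\beta}$ gives it the size $k^*(v_{j^3})$, or $N-n$ if that is smaller. The size is thus revised only about $N^{1/3}$ times, and the groups formed between two revisions can be tested in parallel.

\section{Minimax Solution for Unbounded $p$}\label{sec:M}
Define
\[
V_N(a,U)=\inf_\delta\sup_{a\le p\le U}R_N(\delta,p).
\]
The hardest prevalences turn out to be $p=\lambda/N$, for which only a few positives will ever be seen. Groups of size $\sqrt N/b$ then cost about $(b+\lambda/b)/\sqrt N$ tests per person. This suggests the following limiting problem, whose cost is of a type familiar from inspection scheduling \citep{K}.

Let $Y_t$, $0\le t\le1$, be a Poisson process of unknown rate $\lambda\ge0$. A positive function $b(t,s)$ has risk
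\[
\rho(b,\lambda)=\int_0^1\EE_\lambda\Big\{b(t,Y_t)+\frac{\lambda}{b(t,Y_t)}\Big\}\,dt-2\sqrt\lambda .
\]
Let $\nu$ be a finitely supported prior for $\lambda$. Minimizing over $b$ pointwise shows that its Bayes risk is
\[
J(\nu)=2\int_0^1H_\nu(t)\,dt-2\,\EE\sqrt\lambda,\qquad H_\nu(t)=\EE\sqrt{\EE(\lambda\mid Y_t)} .
\]
Put $C=\sup_\nu J(\nu)$.

\begin{result}\label{res:mm}
As $N\to\infty$, $V_N(0,1)\sim C\sqrt N$. The constant satisfies $0.56<C\le0.65$.
\end{result}

The proof is in Appendices \ref{app:mm} and \ref{app:num}. The lower bound $0.56$ comes from a prior with mass $2/3$ at $p=0$ and $1/3$ at $p=4/N$. The procedures that attain $C$ are obtained from the minimax theorem and are not explicit, but a plug-in rule comes close.

\begin{result}\label{res:plug}
For $\alpha\ge1/8$ and $\beta>0$,
\[
\sup_{0\le p\le1}R_N(\delta_{\alpha,\beta},p)\sim2\sqrt{\alpha N}.
\]
\end{result}

Hence $\alpha=1/8$ is asymptotically within $27\%$ of the minimax loss, although it is not minimax. Table \ref{tab} compares the designs.

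\begin{table}[ht]
\caption{Leading term of the worst-case number of tests lost}\label{tab}
\begin{center}
\begin{tabular}{l|l}
Fixed minimax size $8$ & $0.1386\,N$\\
Plug-in rule, uniform prior ($\alpha=1$) & $2\sqrt N$\\
Plug-in rule, Jeffreys prior ($\alpha=1/2$) & $1.414\sqrt N$\\
Plug-in rule, $\alpha=1/8$ & $0.707\sqrt N$\\
Sequential minimax procedure & $C\sqrt N$, \ $0.56<C\le0.65$
\end{tabular}
\end{center}
\end{table}

\section{Bayesian Solution}\label{sec:B}
Let $p$ have the prior density $f(p)=p^{\alpha-1}q^{\beta-1}/B(\alpha,\beta)$, and let
\[
W_N=\inf_\delta\int_0^1R_N(\delta,p)f(p)\,dp .
\]
The function $E^*$ is concave, being an infimum of concave functions. At $p_l$ its slope drops by
\[
\Delta_2=3^{1/3},\qquad\Delta_l=(1-p_l)^{l-1}\{1-(l+1)p_l\}\quad(l\ge3).
\]

\begin{result}\label{res:bayes}
As $N\to\infty$,
\begin{align*}
W_N&\sim\frac{\log N}2\sum_{l\ge2}\Delta_l\,p_l(1-p_l)f(p_l)&&\text{if }\alpha>1/2,\\
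W_N&\sim\frac{(\log N)^2}{8B(1/2,\beta)}&&\text{if }\alpha=1/2,
\end{align*}
and $W_N$ is of exact order $N^{1/2-\alpha}$ if $\alpha<1/2$. The same three statements hold for the Bayes loss of $\delta_{\alpha,\beta}$.
\end{result}

The proof is in Appendix \ref{app:bayes}.

\subsection{Uniform Prior}
When $f=1$, the equation for $p_l$ simplifies the series, and
\[
W_N\sim\frac12\Big(p_2+\frac13-\sum_{l\ge3}\frac{p_l}l\Big)\log N\approx0.279\log N .
\]
Each breakpoint contributes a multiple of $\log N$. This is the cost of finding out on which side of it $p$ lies.

\subsection{Jeffreys Prior}
The $l$th term of the series in Result \ref{res:bayes} is of order $l^{-2\alpha}$. The Jeffreys prior, $\alpha=\beta=1/2$, is therefore exactly at the point where the series stops converging. Of order $\sqrt n$ breakpoints matter after $n$ people have been tested, and their harmonic sum supplies a second logarithm:
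\[
W_N\sim\frac{(\log N)^2}{8\pi}.
\]

\section{Minimax Solution for Bounded $p$}\label{sec:R}
Let $\Phi$ be the standard normal distribution function, and put
\[
\sigma_l=\sqrt{p_l(1-p_l)},\qquad\gamma=\sup_{h>0}\int_0^1h\,\Phi(-h\sqrt t)\,dt\approx0.265 .
\]

\begin{result}\label{res:bd}
(i) If $U_N\le1$ and $NU_N\to\infty$, then $V_N(0,U_N)\sim C\sqrt N$.

(ii) Fix $0<a<U\le1$. If $(a,U)$ contains no breakpoint, then $V_N(a,U)\le1$. Otherwise
\[
V_N(a,U)\sim\gamma\sqrt N\max_{l:\,a<p_l<U}\Delta_l\sigma_l .
\]
\end{result}

By (i), a fixed upper bound on $p$ has no first-order value once the size can be revised. A lower bound does have value. The constant in (ii) is largest when $a<p_2<U$, and even then it is only $\gamma(3^{1/3}-1)^{1/2}\approx0.176$. Part (ii) rests on the usual normal approximation to a choice between two actions, as in \cite{HP}.

The proofs need only a crude bound on these constants. We have $\Delta_2\sigma_2<2/3$ and $\Delta_l\sigma_l\le1/2$ for $l\ge3$. Also $x\Phi(-x)\le xe^{-x^2/2}/2\le e^{-1/2}/2$ for $x\ge0$, so that $\gamma\le e^{-1/2}$. Hence
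\begin{equation}\label{eq:crude}
\gamma\Delta_l\sigma_l<0.41\qquad(l\ge2).
\end{equation}

\section{Summary}
Revising the group size reduces the worst-case cost of not knowing $p$ from a fixed fraction of $N$ to about $0.6\sqrt N$ tests. The main difficulty is to decide how fast to enlarge the groups while few or no positives have appeared. The uniform and Jeffreys plug-in rules enlarge them too slowly for the worst case, and adding $1/8$ to the count of positives is a simple remedy. We have characterized and bounded $C$, but have not found it in closed form. The results are asymptotic, and near $p=0$ they call for groups of size of order $\sqrt N$, which dilution may rule out in practice.

\appendix
\section{Preliminaries and the Plug-in Rule}\label{app:pre}
The letter $A$ denotes constants that depend at most on $\alpha$ and $\beta$.

Bernoulli's inequality gives $E(k,p)\le1/k+kp$. In the other direction, for every $k$ and $U$ there is $y>0$ such that
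\begin{equation}\label{eq:low}
E(k,p)\ge y+p/y-U\qquad(0\le p\le U).
\end{equation}
For $k=1$ take $y=1$. For $k\ge2$ take $y=1/k+U$ and use $1-q^k\ge kp/(1+kp)$. The upper bound with $k=\lceil p^{-1/2}\rceil$ and the lower bound with $U=p$ give
\begin{equation}\label{eq:Estar}
|E^*(p)-2\sqrt p|\le p .
\end{equation}

Put $D_2(p)=E(3,p)-E(1,p)$, and for $l\ge3$ put
\[
D_l(p)=E(l+1,p)-E(l,p)=pq^l-\frac1{l(l+1)} .
\]
Then $D_l(p_l)=0$, $D_l'(p_l)=\Delta_l$ and $|D_2'|\le3$. For $l\ge3$, $D_l'=q^l-lpq^{l-1}$ is a difference of two probabilities, so $|D_l'|\le1$. For these $l$ we also have $p_l<1/(l+1)$, the maximizer of $pq^l$, so $\Delta_l>0$. By \eqref{eq:sam}, $p_l^{-1/2}=l+O(1)$, and hence $\Delta_l=1+O(1/l)$.

Let $\chi_x(v,p)$ equal $1$ if exactly one of $v$ and $p$ is less than $x$, and $0$ otherwise. For $v,p>0$, telescoping gives
\begin{equation}\label{eq:tel}
L(k^*(v),p)=\sum_{l\ge2}\operatorname{sgn}(p-p_l)\,D_l(p)\,\chi_{p_l}(v,p).
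\end{equation}

\begin{lem}\label{lem:side}
For $l\ge2$ and $\eps>0$ there is $\eta>0$ such that each size $k$ satisfies $L(k,p)\ge(1-\eps)\Delta_l|p-p_l|$ either throughout $[p_l-\eta,p_l]$ or throughout $[p_l,p_l+\eta]$.
\end{lem}
\begin{proof}
Near $p_l$, all large $k$ have $kq^k\le1$, that is, $E(k,p)\ge E(1,p)$. So only finitely many sizes need be considered. For a size that is not optimal at $p_l$, the claim follows by continuity. For the two sizes that define $D_l$, it follows because their loss is $|D_l|$ on one side of $p_l$.

No third size is optimal at $p_l$. For $l=2$ this is the inequality $k^{1/k}<3^{1/3}$, $k\ne3$. For $l\ge3$ and $k\ge2$, the difference $E(k+1,p_l)-E(k,p_l)$ has the sign of $p_lk(k+1)(1-p_l)^k-1$. This sequence is unimodal, vanishes at $k=l$, and is strictly increasing up to $k=l+1$. So $E(k,p_l)$ falls strictly until $k=l$, rises strictly from $l+1$ to $l+2$, and thereafter rises and then falls to its limit $1>E^*(p_l)$.
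\end{proof}

Consider any procedure that is scheduled like the plug-in rule, with sizes $\kappa_j=\kappa_j(S_{j^3})$ in place of $k^*(v_{j^3})$. Suppose that $\kappa_j\le M_j$ with $M_j$ nonrandom, and put $m_j=(j+1)^3-j^3$. At most $m_j+M_j$ people belong to groups that start in the $j$th period. Allowing one test for a short final group, \eqref{eq:R} gives
\begin{equation}\label{eq:sched}
R_N(\delta,p)\le1+\sum_{j\ge0:\,j^3<N}(m_j+M_j)\,\EE_pL(\kappa_j,p).
\end{equation}
For the plug-in rule we can take $M_j=O(j^{3/2})=o(m_j)$ as $j\to\infty$.

\begin{lem}\label{lem:plug}
Let $\delta=\delta_{\alpha,\beta}$ and $b_\alpha(t,s)=\sqrt{(s+\alpha)/t}$.
\begin{enumerate}
\item[(a)] For all $p$, $R_N(\delta,p)\le A+A\sqrt N\,[\min\{1,(Np)^{-1/4}\}+\sqrt p\,]$.
\item[(b)] If $p=p(N)$ and $Np\to\lambda<\infty$, then $\limsup R_N(\delta,p)/\sqrt N\le\rho(b_\alpha,\lambda)$.
\item[(c)] If $p=p(N)\to x>0$, then $\limsup R_N(\delta,p)/\sqrt N$ is at most $\gamma\Delta_l\sigma_l$ if $x=p_l$, and is $0$ if $x$ is not a breakpoint.
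\end{enumerate}
\end{lem}
\begin{proof}
Write $v=v_n$ and $\ell_n(p)=\EE_pL(k^*(v),p)$. We first show that
\begin{equation}\label{eq:ell}
\ell_n(p)\le An^{-1/2}\{(1+np)^{-1/2}+\sqrt p\,\}\qquad(n\ge1).
\end{equation}
By \eqref{eq:sam},
\begin{equation}\label{eq:up}
E(k^*(v),p)\le\sqrt v+p/\sqrt v+2p+4v,
\end{equation}
where the last term covers the case $v\ge p_2$. If $np\le1$, then $\EE_pv\le A/n$ and $v\ge1/(An)$, so \eqref{eq:up} implies \eqref{eq:ell}.

Suppose that $np>1$. The sum \eqref{eq:tel} has at most $|v^{-1/2}-p^{-1/2}|+A$ nonzero terms, each at most $3|v-p|$ in absolute value. Thus
\[
L(k^*(v),p)\le\frac{3(v-p)^2}{v\sqrt p}+A|v-p| .
\]
We have $\EE_p(v-p)^4\le A(p/n)^2$. We also have $\EE_pv^{-2}\le Ap^{-2}$, because $\EE_p\{(S_n+1)(S_n+2)\}^{-1}\le(np)^{-2}$. The Cauchy--Schwarz inequality gives $\ell_n(p)\le A/(n\sqrt p)+A\sqrt{p/n}$, which proves \eqref{eq:ell}. Part (a) follows from \eqref{eq:sched}, since $(1+np)^{-1/2}\le\min\{1,(np)^{-1/4}\}$.

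For (b) and (c), divide the sum in \eqref{eq:sched} by $\sqrt N$ and write it as
\[
\int_0^{1+o(1)}(1+M_j/m_j)\sqrt N\,\ell_{j^3}(p)\,dt,\qquad j=\lfloor(tN)^{1/3}\rfloor .
\]
By \eqref{eq:ell} the integrand is at most $At^{-1/2}$. By the reverse Fatou lemma it is therefore enough to bound $\limsup\sqrt N\ell_n(p)$ when $n\sim tN$.

In case (b), $S_n$ has bounded mean and converges in law to $Y_t$. Then \eqref{eq:up} and \eqref{eq:Estar} give the bound $\EE_\lambda\{b_\alpha(t,Y_t)+\lambda/b_\alpha(t,Y_t)\}-2\sqrt\lambda$.

In case (c), the probability that $|v-p|$ exceeds a fixed positive number is exponentially small, by Hoeffding's inequality. So $\ell_n(p)$ is exponentially small unless $x=p_l$. In that case
\[
\ell_n(p)=(\Delta_l+o(1))\,|p-p_l|\,\EE_p\chi_{p_l}(v,p)+o(N^{-1/2}).
\]
Pass to a subsequence on which $\sqrt N|p-p_l|/\sigma_l\to h\in[0,\infty]$. If $h<\infty$, the central limit theorem gives $\sqrt N\ell_n(p)\to\Delta_l\sigma_lh\Phi(-h\sqrt t)$. If $h=\infty$, Chebyshev's inequality gives the limit $0$.
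\end{proof}

\begin{proof}[Proof of Result \ref{res:plug}]
At $p=0$ the loss is $\sum_{n<N}1/K_n$, and $K_n\le\sqrt{(n+\alpha+\beta)/\alpha}+2$. This gives the lower bound.

For the upper bound, note that every sequence $p(N)$ has a subsequence of one of three kinds: $Np$ converges; $Np\to\infty$ and $p\to0$; or $p$ has a positive limit. By Lemma \ref{lem:plug} and \eqref{eq:crude}, the upper limit of $R_N/\sqrt N$ is then at most $\sup_\lambda\rho(b_\alpha,\lambda)$, $0$ or $0.41$, respectively. Finally,
\[
\rho(b_\alpha,\lambda)-2\sqrt\alpha=\int_0^1\EE_\lambda\Big\{\frac{\sqrt{Y_t+\alpha}-\sqrt\alpha}{\sqrt t}+\frac{\lambda\sqrt t}{\sqrt{Y_t+\alpha}}\Big\}dt-2\sqrt\lambda
\]
is nonincreasing in $\alpha$. It is at most $0$ when $\alpha=1/8$, by Lemma \ref{lem:num} in Appendix \ref{app:num}.
\end{proof}

\section{The Minimax Loss}\label{app:mm}
\begin{proof}[Proof of Results \ref{res:mm} and \ref{res:bd}(i)]
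The bounds on $C$ are proved independently in Lemma \ref{lem:num}. Since $V_N(0,U_N)\le V_N(0,1)$, it suffices to bound the first quantity from below and the second from above.

\medskip\noindent{\bf Step 1: the lower bound.}
Let $\lambda$ have a finitely supported prior $\nu$ on $[0,\Lambda]$, and put $p=\lambda/N$. For large $N$ we have $p\le U_N$. Apply \eqref{eq:low} with $k=K_n$ and $U=\Lambda/N$, and condition on $X_1,\dots,X_n$ and the randomization. This gives
\[
\EE\,E(K_n,p)\ge2\,\EE\sqrt{\EE(p\mid S_n)}-\Lambda/N .
\]
By \eqref{eq:R} and \eqref{eq:Estar},
\[
\frac{V_N(0,U_N)}{\sqrt N}\ge\frac2N\sum_{n<N}\sum_s\sqrt{\PP(S_n=s)\,\EE(\lambda 1_{\{S_n=s\}})}-2\,\EE\sqrt\lambda-\frac{2\Lambda}{\sqrt N}.
\]
Given $\lambda$, $S_{\lfloor tN\rfloor}$ converges in law to $Y_t$. By Fatou's lemma the lower limit of the right side is at least $J(\nu)$. Now take the supremum over $\nu$.

\medskip\noindent{\bf Step 2: a procedure for $p\le\Lambda/N$.}
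Fix $\Lambda\ge1$ and $0<\eps<1$. Let $\mathcal D_N$ be the finite set of nonrandomized procedures in which every group has size at most $\sqrt N/\eps+1$, and every group but the last has size at least $\sqrt N/(\sqrt\Lambda+1)$.

Given a finitely supported $\nu$ on $[0,\Lambda]$, put $b(t,s)=\eps+\sqrt{\EE(\lambda\mid Y_t=s)}$, reading an undefined conditional mean as $0$. The scheduled procedure with $\kappa_j=\lceil\sqrt N/b(j^3/N,S_{j^3})\rceil$ belongs to $\mathcal D_N$. With $b=b(j^3/N,S_{j^3})$, it satisfies
\[
\sqrt N\,L(\kappa_j,\lambda/N)\le b+\lambda/b-2\sqrt\lambda+2\Lambda/\sqrt N .
\]
Here $\eps\le b\le\sqrt\Lambda+1$. The binomial$(n,p)$ and Poisson$(np)$ laws differ by at most $np^2\le\Lambda^2/N$ in total variation \citep{LC}. So the expectation of the left side under $\nu$ is at most
\[
2H_\nu(j^3/N)-2\,\EE\sqrt\lambda+\eps+o(1),
\]
uniformly in $j$ and $\nu$.

Since $Y_t$ is sufficient for the path up to time $t$, the process $\EE(\lambda\mid Y_t)$ is a martingale. Hence $H_\nu$ is nonincreasing, with values in $[0,\sqrt\Lambda]$, and its Riemann sums converge uniformly in $\nu$. In \eqref{eq:sched} we now have $\sum_jM_j=O(N^{5/6})$. The Bayes loss is therefore at most $(J(\nu)+\eps+o(1))\sqrt N$, uniformly in $\nu$.

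Apply the minimax theorem for bounded games in which one player has finitely many pure strategies. For large $N$ it gives a mixture $\delta^\circ_N$ of members of $\mathcal D_N$ such that
\begin{equation}\label{eq:c1}
R_N(\delta_N^\circ,p)\le(C+2\eps)\sqrt N\qquad(p\le\Lambda/N).
\end{equation}
The restrictions on the sizes and the bound $E(k,p)\le1/k+kp$ also give
\begin{equation}\label{eq:c2}
R_N(\delta_N^\circ,p)\le(3\sqrt\Lambda+2Np/\eps)\sqrt N\qquad(0\le p\le1).
\end{equation}

\medskip\noindent{\bf Step 3: a procedure for all $p$.}
Let $\delta=\delta_{1,1}$. There are constants $A$ and $\lambda_0$ such that, for large $N$,
\begin{equation}\label{eq:c3}
R_N(\delta,p)\le A\sqrt N\ \text{ for all }p,\qquad R_N(\delta,p)\le\tfrac12\sqrt N\ \text{ for }p\ge\lambda_0/N .
\end{equation}
Indeed, Lemma \ref{lem:plug}(a) gives the first bound, and it gives the second on $[\lambda_0/N,x_0]$ for large $\lambda_0$ and small $x_0$. On $[x_0,1]$ use Lemma \ref{lem:plug}(c), \eqref{eq:crude} and compactness.

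Given $\eps$, choose $0<\eta<1/2$ with $A\sqrt\eta<\eps$, and put $s_0=2\lambda_0/\eps$. Then choose $\Lambda\ge\max\{1,2\lambda_0\}$ so that
\[
2^{s_0}e^{-\eta\lambda/2}\cdot5\lambda/\eps\le\eps\qquad(\lambda>\Lambda).
\]
Screen the first $n_0=\lceil\eta N\rceil$ people with $\delta$, at a loss of at most $\eps\sqrt N$. Start afresh on the other $N'=N-n_0\ge N/2$ people, using $\delta^\circ_{N'}$ if $S_{n_0}\le s_0$ and $\delta$ otherwise. The loss on them is
\[
\PP_p(S_{n_0}\le s_0)\,R_{N'}(\delta^\circ_{N'},p)+\PP_p(S_{n_0}>s_0)\,R_{N'}(\delta,p).
\]
We bound it by \eqref{eq:c1}--\eqref{eq:c3}, according to the value of $\lambda=Np$.
\begin{itemize}
\item If $\lambda\le2\lambda_0$, then $\PP_p(S_{n_0}>s_0)\le\eps$ by Markov's inequality. The loss is at most $(C+2\eps+A\eps)\sqrt N$.
\item If $2\lambda_0<\lambda\le\Lambda$, both procedures lose at most $(C+2\eps)\sqrt N$, since $C>1/2$.
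\item If $\lambda>\Lambda$, then $\PP_p(S_{n_0}\le s_0)\le2^{s_0}\EE_p2^{-S_{n_0}}\le2^{s_0}e^{-\eta\lambda/2}$. The loss is at most $(\eps+1/2)\sqrt N$.
\end{itemize}
Letting $\eps\downarrow0$ gives $\limsup V_N(0,1)/\sqrt N\le C$.
\end{proof}

\begin{proof}[Proof of Result \ref{res:bd}(ii)]
If $(a,U)$ contains no breakpoint, one size is optimal throughout $[a,U]$, and it loses at most one test.

Otherwise, choose a closed subinterval of $(a,U)$ whose interior contains all the breakpoints in $(a,U)$. Use the plug-in rule with $v_n$ projected onto this subinterval. For $p\in[a,U]$, the projection deletes the terms of \eqref{eq:tel} with $p_l\notin(a,U)$ and leaves the others unchanged. The proof of Lemma \ref{lem:plug}(c) and compactness then give the upper bound.

For the lower bound, fix $p_l\in(a,U)$ and $h>0$, and put $p^\pm=p_l\pm h\sigma_l/\sqrt N$. By Lemma \ref{lem:side}, for large $N$ each size loses at least $(1-\eps)\Delta_l\sigma_lh/\sqrt N$ at one of $p^+$ and $p^-$. Thus $K_n$ defines a test between $p^+$ and $p^-$, based on $X_1,\dots,X_n$, for which each error costs at least this much. When $n\sim tN$, the least possible average of the two error probabilities tends to $\Phi(-h\sqrt t)$, by the Neyman--Pearson lemma and the central limit theorem. Now use \eqref{eq:R} and Fatou's lemma, let $\eps\downarrow0$, and optimize over $h$ and $l$.
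\end{proof}

\section{The Bayes Loss}\label{app:bayes}
In this appendix $p$ has density $f$, so $v=v_n$ is the posterior mean. For $0<x<1$ write $\chi_x=\chi_x(v,p)$ and
\[
G_n(x)=\EE(|p-x|\chi_x)=\EE(x-p)_+-\EE(x-v)_+ .
\]
The two expressions agree because $|p-x|\chi_x=(x-p)(1_{\{p<x\}}-1_{\{v<x\}})$. The next lemma rests on a classical identity for the beta density; see \cite{DZ}.

\begin{lem}\label{lem:G}
Let $\omega(x)=x(1-x)f(x)$. Then $G_n(x)\le\omega(x)/n$. Moreover, $nG_n(x)/\omega(x)\to1/2$ as $nx\to\infty$, uniformly in $x\le1/2$.
\end{lem}
\begin{proof}
Let $f_n$ be the posterior density and $m=n+\alpha+\beta$. The derivative of $p(1-p)f_n(p)$ is $m(v-p)f_n(p)$. Hence
\[
\int_0^x(v-p)f_n(p)\,dp=\int_x^1(p-v)f_n(p)\,dp=\frac{x(1-x)f_n(x)}m .
\]
Whether $v\ge x$ or $v<x$, this is the posterior mean of $|p-v|\chi_x$. Since $\EE f_n(x)=f(x)$, we obtain the exact relation
\begin{equation}\label{eq:id}
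G_n(x)+\EE(|v-x|\chi_x)=\omega(x)/m .
\end{equation}
This proves the first claim.

Take any sequence with $x\le1/2$ and $nx\to\infty$. Put $\tau=\sqrt{x(1-x)/n}=o(x)$ and substitute $p=x+h\tau$. For fixed $h$, we have $f(p)/f(x)\to1$, and under $\PP_p$ the variable $(v-x)/\tau$ converges in law to $h+Z$ with $Z$ standard normal. Divide \eqref{eq:id} by $\tau^2f(x)=\omega(x)/n$. By Fatou's lemma the two terms on the left have lower limits at least
\[
\int_{-\infty}^\infty|h|\Phi(-|h|)\,dh=\frac12\qquad\text{and}\qquad\int_{-\infty}^\infty\EE(Z-|h|)_+\,dh=\frac12 .
\]
Their sum tends to $1$, so each tends to $1/2$.
\end{proof}

\begin{proof}[Proof of Result \ref{res:bayes}]
Let $r_n=\EE\inf_k\EE\{L(k,p)\mid S_n\}$ and $\bar r_n=\EE L(k^*(v),p)$, so that $r_n\le\bar r_n$. By \eqref{eq:R} and \eqref{eq:sched}, both $W_N$ and the Bayes loss of $\delta_{\alpha,\beta}$ lie between
\[
\sum_{n<N}r_n\qquad\text{and}\qquad1+\sum_{j^3<N}(m_j+M_j)\,\bar r_{j^3},
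\]
where $M_j=o(m_j)$. It is enough to show that $r_n$ and $\bar r_n$ are both asymptotic to $\sum_l\Delta_l\omega(p_l)/(2n)$ if $\alpha>1/2$, asymptotic to $\log n/\{4nB(1/2,\beta)\}$ if $\alpha=1/2$, and of exact order $n^{-1/2-\alpha}$ if $\alpha<1/2$. We use two facts: $\omega(p_l)\sim l^{-2\alpha}/B(\alpha,\beta)$, and $\PP(|v-p|>\eta)$ is exponentially small for each $\eta>0$.

\medskip\noindent{\it For $\alpha>1/2$.}
The expectation of the $l$th term of \eqref{eq:tel} is asymptotic to $\Delta_lG_n(p_l)$, and hence to $\Delta_l\omega(p_l)/(2n)$. It is also at most $3\omega(p_l)/n$ in absolute value. Dominated convergence gives the claim for $\bar r_n$.

For $r_n$, fix $l_0$ and $\eps$. Take $\eta$ so small that Lemma \ref{lem:side} holds for all $l\le l_0$ and the corresponding intervals $[p_l-\eta,p_l+\eta]$ are disjoint. The smaller of the posterior means of $(p-p_l)_+$ and $(p_l-p)_+$ is $\EE(|p-p_l|\chi_{p_l}\mid S_n)$. So when $|v-p_l|\le\eta/2$, every size has posterior loss at least
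\[
(1-\eps)\Delta_l\big\{\EE(|p-p_l|\chi_{p_l}\mid S_n)-\PP(|p-v|>\eta/2\mid S_n)\big\}.
\]
The event $|v-p_l|>\eta/2$ contributes at most $\PP(|p-v|>\eta/2)$ to $G_n(p_l)$. Therefore
\[
r_n\ge(1-\eps)\sum_{l\le l_0}\Delta_lG_n(p_l)-o(1/n).
\]
Let $n\to\infty$, and then $l_0\to\infty$ and $\eps\downarrow0$.

\medskip\noindent{\it For $\alpha\le1/2$.}
We show that $r_n$ and $\bar r_n$ both equal $\sum_lG_n(p_l)+O(1/n)$. The upper bound follows from \eqref{eq:tel} and the bounds on $|D_l'|$. For the lower bound we first check that
\begin{equation}\label{eq:post}
\EE\{E(k,p)\mid S_n\}\ge E^*(v)-A/n\qquad\text{for all }k.
\end{equation}
The posterior variance is at most $v/n$. Put $K=\lceil100/\sqrt v\rceil$, so that $K^2v\le101^2$.
\begin{itemize}
\item If $k\le K$, use Taylor's formula at $v$ and $|\partial^2E(k,p)/\partial p^2|\le K^2$.
\item If $k>K$ and $v\le0.1$, apply the same argument to the lower bound $E(k,p)\ge1-q^K$. Its value at $v$ is at least $1-e^{-100\sqrt v}\ge2\sqrt v+v\ge E^*(v)$.
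\item If $k>K$ and $v>0.1$, then $k(0.95)^k<1$, so $E(k,p)\ge1\ge E^*(v)$ for $p\ge0.05$. The posterior probability of $p<0.05$ is at most $400/n$.
\end{itemize}
This proves \eqref{eq:post}. For every $l_0$, the function $E^*(p)+\sum_{l\le l_0}\Delta_l(p_l-p)_+$ is concave. By \eqref{eq:post} and Jensen's inequality,
\[
r_n+A/n\ge\EE\{E^*(v)-E^*(p)\}\ge\sum_l\Delta_lG_n(p_l).
\]
Since $\sum_l|1-\Delta_l|\omega(p_l)<\infty$, replacing each $\Delta_l$ by $1$ changes the sum by $O(1/n)$.

It remains to evaluate $\sum_lG_n(p_l)$. We have $G_n(p_l)\le\EE(p_l-p)_+\le Al^{-2-2\alpha}$, so for fixed $\eta$ the terms with $l>\eta\sqrt n$ contribute $O(n^{-1/2-\alpha})$. If $\eta$ is small enough, Lemma \ref{lem:G} shows that each remaining term is within a factor $1\pm\eps$ of $\omega(p_l)/(2n)$. Finally, $\sum_{l\le\eta\sqrt n}\omega(p_l)$ is asymptotic to $\log n/\{2B(1/2,\beta)\}$ if $\alpha=1/2$, and is of exact order $n^{1/2-\alpha}$ if $\alpha<1/2$.
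\end{proof}

\section{Bounds in the Poisson Problem}\label{app:num}
\begin{lem}\label{lem:num}
We have $0.56<C\le0.65$, and $\rho(b_{1/8},\lambda)\le1/\sqrt2$ for all $\lambda\ge0$.
\end{lem}
\begin{proof}
{\it Lower bound.} Let $\nu$ put mass $2/3$ at $0$ and $1/3$ at $4$, and write $u=e^{-4t}/3$. The first arrival reveals $\lambda$, so
\[
J(\nu)=4\int_0^1\big\{\sqrt{u(u+2/3)}-u\big\}\,dt=\frac23\Big[y-\frac{e^{-2y}}2\Big]_{y_0}^{y_1},
\]
by the substitution $u=\frac23\sinh^2y$. Here $\sinh y_0=e^{-2}/\sqrt2$ and $\sinh y_1=1/\sqrt2$. Thus $y_0\approx0.09555$, $y_1\approx0.65848$ and $J(\nu)\approx0.5613$.

\medskip\noindent{\it Two rules.} Since $C\le\sup_\lambda\rho(b,\lambda)$ for every $b$, it suffices to prove $\rho(b,\lambda)\le c$ in the following two cases. In both, $b(t,s)=z_s/\sqrt t$ for $s\ge1$, where $z_s=\sqrt{s+1/8}$.
\[
\text{I: }\ c=\frac1{\sqrt2},\ \ b(t,0)=\frac c{2\sqrt t};\qquad
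\text{II: }\ c=0.65,\ \ b(t,0)=\frac c{(t+1/5)\log6}.
\]
Rule I is $b_{1/8}$. Both rules have $\rho(b,0)=\int_0^1b(t,0)\,dt=c$.

Let $T_1<T_2<\cdots$ be the arrival times. By the compensation formula,
\[
\rho(b,\lambda)+2\sqrt\lambda=\EE_\lambda\Big\{\int_0^1b(t,Y_t)\,dt+\sum_{i=1}^{Y_1}\frac1{b(T_i,i-1)}\Big\}.
\]
Given $Y_1=d$, the arrival times are uniform order statistics. So the conditional mean $a_d$ of the expression in braces does not depend on $\lambda$, and $a_0=c$.

Put $g_d=\Gamma(d+\frac12)/\Gamma(d)$. Then $g_{d+1}-g_d=g_d/(2d)$, and $\sqrt{d-1/2}\le g_d\le\sqrt d$ by log-convexity of $\Gamma$. Also $\EE(\sqrt{T_i}\mid Y_1=d)=g_i/g_{d+1}$. For $d\ge1$ we obtain
\[
\xi_d:=a_d-c-\frac{2d+1}{g_{d+1}}=F_d-c+\frac{w_d}{g_{d+1}},
\]
where
\begin{align*}
F_d&=\EE\Big\{\int_0^{T_1}b(t,0)\,dt+\frac1{b(T_1,0)}\ \Big|\ Y_1=d\Big\},\\
w_d&=\sum_{s=1}^d\frac{z_sg_s}s+\sum_{s=2}^d\frac{g_s}{z_{s-1}}-(2d+1).
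\end{align*}
For rule I, $F_d=(c+2/c)g_1/g_{d+1}$. For rule II, Jensen's inequality gives
\begin{equation}\label{eq:F}
F_d\le\frac c{\log6}\log\Big(1+\frac5{d+1}\Big)+\frac{\log6}c\Big(\frac15+\frac1{d+1}\Big)\le c+\frac{4.6}{d+1}-0.098 .
\end{equation}
Direct evaluation, with the first bound in \eqref{eq:F} for rule II, gives the following values.
\begin{center}\small
\begin{tabular}{l|rrrrrr}
$d$&1&2&3&4&5&6\\\hline
$w_d/g_{d+1}\approx$&$-1.54965$&$-1.10598$&$-0.88658$&$-0.75093$&$-0.65712$&$-0.58761$\\
I: $\xi_d\le$&$0.101$&$0.073$&$0.023$&$-0.021$&$-0.058$&$-0.089$\\
II: $\xi_d\le$&$0.185$&$0.071$&$0$&$-0.046$&$-0.076$&$-0.096$
\end{tabular}
\end{center}

\medskip\noindent{\it The terms with $d\ge7$.} We show that these $\xi_d$ are negative. From $g_d\le\sqrt d$,
\[
w_d-w_{d-1}\le\sqrt{1+\frac1{8d}}+\sqrt{1+\frac7{8d-7}}-2\le\frac1{2(d-1)}\le\frac{7/6}{2d}.
\]
For rule I, the sequence $g_{d+1}\xi_d$ is negative at $d=6$. Its later increments are at most $(7/6-cg_d)/(2d)<0$. For rule II, \eqref{eq:F} bounds $g_{d+1}\xi_d$ by $g_{d+1}\{4.6/(d+1)-0.098\}+w_d$. This bound is negative at $d=6$, and its later increments are at most
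\[
\frac1{2d}\Big\{\frac76-g_d\Big(\frac{4.6}{d+1}+0.098\Big)\Big\}\le\frac1{2d}\Big\{\frac76-2\sqrt{0.45\,\frac{d-1/2}{d+1}}\Big\}<0 .
\]

\medskip\noindent{\it Conclusion.} Let $\lambda>0$. The series $\sum_{d\ge1}\lambda^d/\Gamma(d+\frac12)=\sqrt\lambda\,e^\lambda\operatorname{erf}\sqrt\lambda$ gives
\[
e^\lambda\{\rho(b,\lambda)-c\}=\sum_{d\ge1}\xi_d\frac{\lambda^d}{d!}-2\sqrt\lambda\,e^\lambda\operatorname{erfc}\sqrt\lambda .
\]
The sum is at most the polynomial $P(\lambda)$ obtained by keeping six terms and inserting the tabulated bounds. By Jensen's inequality,
\[
2\sqrt\lambda\,e^\lambda\operatorname{erfc}\sqrt\lambda=\frac2{\sqrt\pi}\int_0^\infty\frac{e^{-y}\,dy}{\sqrt{1+y/\lambda}}\ge Q(\lambda):=2\sqrt{\frac\lambda{\pi(1+\lambda)}} .
\]
The function $Q$ is increasing and concave, with $Q(0)=0$ and $Q(3)>0.97$. For either rule, the positive terms of $P$ form a convex function that vanishes at $0$ and is below $0.88$ at $3$. Hence $P\le Q$ on $[0,3]$. For either rule we also have $P'(3)<0$, and $P'(\lambda)/\lambda^3$ is decreasing. So $P$ decreases on $[3,\infty)$, and $P\le Q$ there as well. Therefore $\rho(b,\lambda)\le c$.
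\end{proof}

\end{document}
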